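# Keeping Arms on Hold: The Worst-Case Cost of Small Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit model of Fershtman and Pavan (2021), a decision maker who searches for new alternatives may keep any number of old ones on hold. I ask what she loses if she can carry at most $k$ of them across a search. For deteriorating search technologies, I determine the worst-case ratio of the unrestricted to the restricted optimum exactly, for every $k$ and every discount factor $\delta$. For $k=0$, it equals $1+\delta$ if $\delta\le 3/4$ and $\frac74+\frac14\ln\frac1{4(1-\delta)}$ otherwise. No fixed $k$ changes the leading term as $\delta\to1$. If search outcomes are also independent, the ratio is $1+\delta^{k+1}$. For improving technologies, the equivalence of search and replacement stated in that paper fails when outcomes carry news about later searches. The worst-case share of the optimum is then exactly $1-\delta^k$ if search costs only time, and zero for every $k$ if it may have direct costs.

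*Keywords:* consideration sets, bandit problems, limited recall, prophet inequalities

## 1 Introduction

The notion of a consideration set (CS) rests on the observation that people keep few options in view. A theory in which the CS is built up over time should therefore say how many options it needs the decision maker (DM) to keep.

Fershtman and Pavan (2021), henceforth FP, provide such a theory. In each period, their DM either explores an alternative she already has or searches for a batch of new ones, and an index policy is optimal. If the search technology is stationary, she can throw away her CS whenever she searches. FP state the same conclusion for technologies that improve with use. If the technology deteriorates, she may return to old alternatives, and nothing bounds the number she must hold in reserve.

This paper determines how far the replacement result extends. I allow the DM to carry at most $k$ alternatives across each search, and compare her best payoff $V_k$ with the unrestricted optimum $V$. Replacement is the case $k=0$.

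*Deteriorating technologies.* The main result is a closed form for the supremum of $V/V_k$, valid for all $k$ and all discount factors $\delta$. It has two regimes. When the DM is impatient or $k$ is large, the supremum is $1+\delta^{k+1}$, and problems with a single useful search approach it. Otherwise the worst case is a chain of discoveries, each of which brings better alternatives together with the news that the technology will last longer. For fixed $k$, the supremum grows like $\frac14\ln\frac1{1-\delta}$. Thus no bounded CS secures a positive share of the optimum at all levels of patience.

*Improving technologies.* One might expect these to be the easy case, because whatever a search can deliver today it can also deliver tomorrow. But a search may be launched in the hope of a large improvement, and the DM wants her old alternatives back if that hope is disappointed. At every discount factor, replacement can yield an arbitrarily small share of the optimum, even when search costs only time. With direct costs, one can have $V_k=0<V$. The improving case of FP's Corollary 5 therefore needs an additional assumption. Independence of search outcomes suffices.

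Section 2 describes the model. Sections 3 and 4 treat deteriorating and improving technologies, and Section 5 discusses extensions. The theorems are proved in the Appendix.

### 1.1 Related literature

The model and both classes of technologies are FP's. I use the definitions and numbering of their May 2021 version. Their index theorem builds on Gittins and Jones (1974) and is related to branching bandits (Weiss, 1988).

My payoff accounting uses the prevailing charges of Weber (1992). Capping these charges by a search index parallels FP's discovery values. Turning search without recall into a prophet inequality is an idea of Kleinberg, Waggoner and Weyl (2016), developed by Esfandiari et al. (2019) and Bowers, Lindgren and Waggoner (2025). In those papers the alternatives are independent, and the classical factor 2 is the benchmark (Samuel-Cahn, 1984).

The closest result is due to Benomar, Baudry and Perchet (2024). They show that the sharp factor is $2-\gamma$ when values are independent and a fraction $\gamma$ of a rejected value can be recovered. Lemma 2 below shows that $k$ slots provide such a recovery with $\gamma=1-\delta^k$. The independent case of Theorem 1 is a discounted refinement of their bound. The factor $1+\delta$ also arises for discounted i.i.d. values (Boshuizen, 1994; Kim and Perchet, 2026).

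The main difficulty here is dependence, since FP let deterioration respond to past discoveries. For arbitrarily dependent values in $[0,1]$ with stopping value $v$, Hill and Kertz (1983) bound the expected maximum by $v-v\ln v$. For $k=0$ and an empty initial CS, this leads to the factor $1+\ln\frac1{1-\delta}$, asymptotically four times the bound proved here. Alijani et al. (2020) give a lower bound of order $\ln n/\ln\ln n$ for i.i.d. values with an independent random horizon of at most $n$. The new ingredients below are a prophet inequality with partial recovery for sequences whose conditional distributions decrease stochastically (Lemma 3), and a construction matching the resulting bound at every $(k,\delta)$. The inequality uses random thresholds, a familiar device in online search (El-Yaniv et al., 2001).

## 2 Model

**Alternatives.** Time is discrete and $\delta\in(0,1)$. The DM starts with a finite CS. In each period she explores one alternative, searches, or takes an outside option paying zero. An alternative is a Markov reward process that pays, and changes state, only when explored. Its law is determined by its observable category, which lies in a countable set. Given their categories, alternatives are independent of one another and of the search outcomes.

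**Search.** A search takes one period and has an outcome $(c,E)$. Here $c\ge0$ is its direct cost, and $E(\xi)$ counts the category-$\xi$ alternatives in the finite batch it adds to the CS. The law of the outcome depends on the history $\omega$ of earlier outcomes. Within each problem, payoffs and costs are bounded.

**Definition 1.** The technology is *deteriorating* if the law of $(-c,E)$ at every history weakly first-order stochastically dominates its law at every continuation of that history. It is *improving* if the dominance is reversed. It has *independent outcomes* if the law depends only on the number of past searches. It is *free* if $c\equiv0$.

The first two notions are those of FP's Definition 2.

**Retention.** A possibly randomized policy is *$k$-limited* if, just before each search, it permanently discards all but at most $k$ alternatives. The outside option takes no slot. The DM remembers the whole history, and she may explore a new batch for as long as she likes before searching again.

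**Payoffs.** A policy's payoff is $(1-\delta)\mathbb E\sum_t\delta^tU_t$, where $U_t$ is the period-$t$ payoff net of search costs. Its supremum over all policies is $V$, and its supremum over $k$-limited policies is $V_k$.

## 3 Deteriorating Technologies

### 3.1 The Exact Guarantee

Write
$$\varepsilon=1-\delta,\qquad a=\delta^{k/2},\qquad \gamma=1-a^2,\qquad \eta=\frac{1-a}{1+a}.$$
For $\lambda\in[\varepsilon,1]$, let
$$K(\lambda)=\begin{cases}1+\frac14\ln(\lambda/\varepsilon)&\text{if }k=0,\\[2pt] \dfrac{1-a^2(\varepsilon/\lambda)^{\eta}}{\gamma}&\text{if }k\ge1.\end{cases}$$
Finally, define
$$\lambda^*=\max\Big\{\varepsilon,\frac{a}{2(1+a)}\Big\},\qquad C_k(\delta)=1-\lambda^*+(a^2+\gamma\lambda^*)K(\lambda^*).\tag{1}$$

**Theorem 1.** *Fix $\delta\in(0,1)$ and an integer $k\ge0$.*

*(i) Every problem with a deteriorating technology satisfies $V\le C_k(\delta)V_k$.*

*(ii) If the technology also has independent outcomes, then $V\le(1+\delta^{k+1})V_k$.*

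*(iii) Neither constant can be lowered, even for free technologies with finitely many categories.*

*Proof.* See the Appendix. □

The policy behind part (i) draws a fictitious interest rate once, at the outset. Before each search, it computes a reservation value at that rate, as if the current technology would last forever. It explores alternatives whose index exceeds the reservation value before it searches again, and it holds the best $k$ of the others in reserve. The rate is randomized so that no pattern of news can exploit the policy.

Merely truncating FP's index policy does much worse. Suppose the DM holds many alternatives that each pay 1 once, and has one useful search, which offers a rare prize and has index slightly above 1. The index policy searches immediately. With $k$ slots it then earns about $1-\delta^{k+1}$, while never searching earns about 1.

**Example.** Let $\delta=0.99$ and $k=0$. The DM starts with a safe alternative paying 13 per period. Until the technology is exhausted, each search has a tiny chance of a huge prize, worth 1 in expected normalized payoff. With probability $24/99$, the first search finds a safe alternative paying 50, and each later search exhausts the technology with probability $1/99$. Otherwise the first search exhausts it.

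Under replacement, the DM is at best indifferent about giving up either safe alternative, so $V_0=13$. If she can keep them, she searches until the technology is exhausted or the prize is found. As the prize becomes rarer, this yields $28.75$, more than twice as much. The proof of part (iii) refines this example by inserting more rungs.

### 3.2 Implications for the Size of the Consideration Set

**Corollary 1** (Replacement). *Over deteriorating technologies,*
$$\sup\frac V{V_0}=\begin{cases}1+\delta&\text{if }\delta\le3/4,\\[2pt] \frac74+\frac14\ln\frac1{4(1-\delta)}&\text{if }\delta\ge3/4.\end{cases}$$

This is (1) with $a=1$. More generally, $C_k(\delta)=1+\delta^{k+1}$ whenever $\lambda^*=\varepsilon$. In particular, dependence among search outcomes does not affect the worst case for any $k$ when $\delta\le3/4$.

**Corollary 2** (Small sets do not help a patient DM). *If $\delta\to1$ and $k\varepsilon\ln(1/\varepsilon)\to0$, then $C_k(\delta)\sim\frac14\ln(1/\varepsilon)$.*

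Indeed, $\eta\le\gamma\le k\varepsilon$, so $a\to1$, $\lambda^*\to1/4$ and $\eta\ln(\lambda^*/\varepsilon)\to0$. For $k\ge1$, expand $K(\lambda^*)=1+a^2(1-(\varepsilon/\lambda^*)^\eta)/\gamma$ and use $\eta/\gamma=(1+a)^{-2}$.

**Corollary 3** (Required size). *Fix $q\in(0,1)$. As $\delta\to1$, the least $k$ that guarantees $V_k\ge qV$ for all deteriorating technologies is asymptotic to*
$$\frac1{1-\delta}\ln\frac1{1-q}.$$

To see this, let $k\varepsilon\to x\in(0,\infty)$. Then $\eta$ stays away from zero, so (1) tends to $1/(1-e^{-x})$. The claim follows because $V_k$ increases with $k$.

## 4 Improving Technologies

**Theorem 2.** *Fix $\delta\in(0,1)$ and an integer $k\ge0$.*

*(i) Every problem with a free technology satisfies $V_k\ge(1-\delta^k)V$.*

*(ii) For every $\zeta>0$, there is a problem with a free, improving technology in which $V_k<(1-\delta^k+\zeta)V$.*

*(iii) There is a problem with an improving technology and direct search costs in which $V_k=0<V$.*

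*The problems in (ii) and (iii) have finitely many categories and an empty initial CS.*

*Proof.* See the Appendix. □

FP's Corollary 5 asserts that, under an improving technology, the DM need never return to an alternative she held before a search. That would give $V_0=V$, contrary to part (ii). Their argument requires that the index of search never fall. Definition 1 orders the laws of the *next* outcome, whereas the index also reflects the prospect of later improvements, and this prospect can vanish.

With independent outcomes, their argument is valid. The outcomes of searches $m+1,m+2,\dots$ can then be coupled to dominate those of searches $m,m+1,\dots$ term by term. Any rule available at search $m$ can be imitated at search $m+1$, so the index never falls. FP's index theorem and the stationary case of their corollary are unaffected.

## 5 Extensions

**Pure learning.** The constructions use *coupons*, which pay some $v$ once and zero afterward. They also work with alternatives whose payoff is fixed but unknown. Replace each coupon by a long shot that pays $\varepsilon v/\nu$ per period with probability $\nu$, and zero otherwise. These are the treatments of FP's Section 4 with perfectly informative outcomes.

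A long shot first tried at date $t$ contributes at most $\varepsilon\delta^tv$ in expectation. A policy in the coupon problem can simulate the trial and collect that amount, so $V_k$ does not rise. The unrestricted policies in the Appendix use only one pack of coupons. Trying its long shots in turn, and staying with the first success, recovers the pack's value as $\nu\to0$. The lower bounds therefore persist.

**Weaker deterioration.** Parts (i) and (ii) of Theorem 1 use deterioration only through two of its consequences: $\mathbb E[c\mid\omega]$ and $\mathbb E[\prod_\xi z_\xi^{E(\xi)}\mid\omega]$ weakly increase along histories, for all $z_\xi\in[0,1]$.

**Small batches.** The guarantees hold for all batch sizes, but the matching constructions use large batches. I do not determine the sharp constants when every search brings exactly one alternative.

## 6 Appendix

**Proof of Theorem 1.** Steps 1 and 2 bound $V$ and $V_k$ in terms of an auxiliary sequence of random variables. Step 3 proves a prophet inequality for that sequence. Step 4 deduces parts (i) and (ii), and Step 5 proves part (iii). Throughout, $\delta^\infty=0$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

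### Step 1: Charges

Draw in advance all search outcomes and the trajectory of every alternative, and let $\mathcal H$ be the $\sigma$-field they generate. Batch $m\ge1$ is the one brought by the $m$-th search. Batch 0 is the initial CS.

Let $I_i$ be the current Gittins index of alternative $i$, in flow units. Let $\ell_i$ be the lowest value that $I_i$ has taken so far. I use the following fact.

**Fact** (Weber, 1992). *Under any policy, the expected discounted payoff from $i$ is at most the expected discounted sum of $\ell_i$ over the periods in which $i$ is explored. Equality holds if $i$ is explored whenever $I_i>\ell_i$.*

Search and discarding do not affect this fact. To see why, let $w\ge0$ be the value of exploring $i$ alone at the constant fee $\ell_i$ with the option to quit, so that $w=0$ when $I_i=\ell_i$. The accumulated discounted payoff from $i$ net of fees, plus $\delta^tw$, starts at zero. It has zero drift when $i$ is explored and drift $-\varepsilon\delta^tw$ otherwise.

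Let $n_m(v)\le\infty$ count the explorations, along the trajectories of batch $m$, that begin with $\ell_i>v$. For $m\ge1$, let $\omega_{m-1}$ be the first $m-1$ outcomes and put $g_m(v)=\mathbb E[\delta^{n_m(v)}\mid\omega_{m-1}]$. Define $s_m$ as the unique real solution of
$$\varepsilon\big(s_m+\mathbb E[c_m\mid\omega_{m-1}]\big)=\delta\int_{s_m}^\infty(1-g_m(v))\,dv,\tag{2}$$
and set $s_0=\infty$. By independence across alternatives, $g_m(v)=\mathbb E[\prod_\xi z_\xi(v)^{E_m(\xi)}\mid\omega_{m-1}]$ for some numbers $z_\xi(v)\in[0,1]$. Deterioration therefore makes $g_m(v)$ and the expected cost nondecreasing in $m$. Hence $s_1\ge s_2\ge\cdots$.

Give each action a *charge*. It is $s_m$ for the $m$-th search, $\min\{\ell_i,s_m\}$ for exploring alternative $i$ of batch $m$, and zero for the outside option. Let $L_t$ be the charge of the period-$t$ action. Call a policy *regular* if it obeys two rules.

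* (R1) If the alternative explored in the previous period has $I_i>\ell_i$, explore it again.
* (R2) Otherwise, if the latest batch $m$ contains an alternative with $\ell_i>s_m$, explore the member of that batch with the largest $\ell_i$.

A period is *forced* if one of the rules applies, and *open* otherwise. A forced period has the same charge as the preceding period. Under (R1), $\ell_i$ has not changed. Under (R2), every charge since the $m$-th search equals $s_m$.

**Lemma 1.** *The payoff of any policy is at most $\varepsilon\,\mathbb E\sum_t\delta^tL_t$, with equality for regular policies.*

*Proof.* Apply the Fact, and for $i$ in batch $m\ge1$ write $\ell_i=\min\{\ell_i,s_m\}+(\ell_i-s_m)^+$. Suppose the $m$-th search occurs at date $T$. At most $n_m(v)$ later periods explore batch $m$ with $\ell_i>v$. So $\varepsilon$ times the discounted sum of the terms $(\ell_i-s_m)^+$ is at most
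$$\delta^{T+1}\int_{s_m}^\infty\big(1-\delta^{n_m(v)}\big)\,dv.$$
A regular policy attains this bound, since it makes these explorations immediately and in decreasing order of $\ell_i$. By (2), the bound has conditional expectation $\varepsilon\delta^T(s_m+\mathbb E[c_m\mid\omega_{m-1}])$ at date $T$. Subtracting the cost of the search leaves its charge. Sum over $m$. □

*Block* $m$ consists of the charges of the $m$-th search (if $m\ge1$) and of all explorations of batch $m$. For $v\ge0$, the number of its charges exceeding $v$ is
$$\kappa_0(v)=n_0(v),\qquad \kappa_m(v)=(1+n_m(v))\mathbf 1\{v<s_m\}\quad(m\ge1).$$
Given $\mathcal H$, draw independent variables $D_m\ge0$ with $\Pr(D_m\le v\mid\mathcal H)=\delta^{\kappa_m(v)}$. These are accounting devices that the DM does not observe. Put
$$M_0=0,\qquad M_m=\max\{D_1,\dots,D_m\},\qquad M=\sup_mM_m,\qquad Z=\max\{D_0,M\}.$$
Note that $D_m\le s_m^+$, and that $D_0$ is independent of the search outcomes and $(D_m)_{m\ge1}$.

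No policy collects more than $\sum_m\kappa_m(v)$ charges above $v$. Lemma 1 therefore gives
$$V\le\mathbb E\int_0^\infty\big(1-\delta^{\sum_m\kappa_m(v)}\big)\,dv=\mathbb EZ.\tag{3}$$

I also need the following identity. Take a family of blocks. Let $\kappa$ be the sum of their counts and $D$ the supremum of their variables. Suppose that their charges in $(v,v']$ are collected consecutively and in decreasing order, starting at date $d+\kappa(v')$. Then their contribution to $\varepsilon\sum_t\delta^tL_t$ is
$$\delta^d\,\mathbb E[D;\,v<D\le v'\mid\mathcal H].\tag{4}$$
Indeed, for each $u\in[v,v']$, the periods with charge in $(u,v']$ have total weight $\delta^d(\delta^{\kappa(v')}-\delta^{\kappa(u)})=\delta^d\Pr(u<D\le v'\mid\mathcal H)$.

### Step 2: What $k$ slots recover

Fix $b\ge0$. Call thresholds $\tau_1\ge\tau_2\ge\dots\ge b$ *admissible* if $\tau_m$ is a function of $\omega_{m-1}$, with $\tau_m<s_m$ when $s_m>b$ and $\tau_m=b$ otherwise. Define
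$$P=\sum_{m\ge1}D_m\mathbf 1\{M_{m-1}\le\tau_m<D_m\},\qquad Q=\sum_{m\ge1}M_m\mathbf 1\{\tau_{m+1}<M_m\le\tau_m\}.$$

**Lemma 2.** *For admissible thresholds,*
$$V_k\ge\mathbb E[D_0;D_0>b]+\Pr(D_0\le b)\,\mathbb E[P+\gamma Q]+\gamma\,\mathbb E[Z;Z\le b].\tag{5}$$

*Proof.* Rank alternatives by current charge, breaking ties in a fixed order. To explore a set *down to $v$* is to select its highest-ranked member in each open period, for as long as that member's charge exceeds $v$.

Consider the following regular *reference policy*, which never discards. Its periods are labeled *prompt* or *deferred*, and a forced period inherits the preceding label.

1. Explore the initial CS down to $b$ (prompt).
2. For $m=1,2,\dots$, as long as $s_m>b$: search and explore batch $m$ down to $\tau_m$ (prompt); then explore the whole CS down to $\tau_{m+1}$ (deferred).
3. Thereafter, in each open period, take an action of highest charge, using the ranking among alternatives (deferred).

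Each part collects its charges in decreasing order. For item 3, this holds because every charge not yet available is at most some available charge.

I evaluate each part with (4), conditionally on $\mathcal H$. Item 1 contributes $\mathbb E[D_0;D_0>b\mid\mathcal H]$. The prompt part of round $m$ starts at date $\kappa_0(b)+\sum_{j=1}^{m-1}\kappa_j(\tau_m)$ and collects the charges of block $m$ above $\tau_m$. It therefore contributes $\delta^{\kappa_0(b)}$ times the conditional mean of the $m$-th term of $P$.

The deferred part of round $m$ starts at date $\kappa_0(b)+\sum_{j=1}^{m}\kappa_j(\tau_m)$ and collects the charges of blocks $1,\dots,m$ in $(\tau_{m+1},\tau_m]$. It contributes $\delta^{\kappa_0(b)}$ times the conditional mean of the $m$-th term of $Q$. Item 3 starts at date $\sum_{j\ge0}\kappa_j(b)$ and contributes $\mathbb E[Z;Z\le b\mid\mathcal H]$.

These formulas correctly give zero for a part whose starting date is infinite. The terms of $P$ and $Q$ with $s_m\le b$ also vanish. Hence the right side of (5) is the expected prompt contribution plus $\gamma$ times the expected deferred contribution.

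Now define a $k$-limited policy. Before each search, it retains the $k$ highest-ranked alternatives it holds. It imitates the reference policy until the first open period that is preceded by at least $k$ deferred periods. From then on it performs only the prompt parts, and takes the outside option if none remain.

This policy is feasible. Suppose $i$ is discarded during the imitation. The $k$ alternatives retained at that moment outrank $i$, so the reference policy explores each of them before returning to $i$. It does so in deferred periods, because they belong to old batches. The imitation therefore ends before $i$ is needed. Afterward, each prompt part uses only the search history and its own batch. The policy is regular because it switches in an open period.

Every prompt charge is positive, and those of the reference policy are collected no later than before. The reference policy's deferred charges are nonnegative and nonincreasing over time. Their discounted values $d_1,d_2,\dots$ thus satisfy $d_{j+k}\le\delta^kd_j$, which gives $\sum_{j\le k}d_j\ge\gamma\sum_jd_j$. The limited policy collects the first $k$ of them. Lemma 1 completes the proof. □

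### Step 3: A prophet inequality

**Lemma 3.** *Let $0<b<s_1$ and $\bar\lambda=\Pr(D_1>b)$. Then $\bar\lambda\in[\varepsilon,1]$, and some independent randomization over admissible thresholds satisfies*
$$\mathbb E[P+\gamma Q]\ge\frac{\mathbb E[M;M>b]}{K(\bar\lambda)}.$$

*Proof.* Put $X_m=D_m\mathbf 1\{D_m>b\}$ and $Y_m=M_m\mathbf 1\{M_m>b\}$, so that $Y_m=\max\{Y_{m-1},X_m\}$. Let $\mathcal G_m$ be generated by $\omega_m$ and $D_1,\dots,D_m$. For $v\ge0$,
$$\Lambda_m(v):=\Pr(X_m>v\mid\mathcal G_{m-1})=\big(1-\delta g_m(v\vee b)\big)\mathbf 1\{v\vee b<s_m\}.$$
This is a function of $\omega_{m-1}$ and is nonincreasing in both $m$ and $v$. Its nonzero values lie in $[\varepsilon,\bar\lambda]$. Write $R_m(v)=\int_v^\infty\Lambda_m$ and $K=K(\bar\lambda)$.

*The random rate.* For $z\ge0$, let
$$\psi(z)=\min_{\lambda\in[\varepsilon,\bar\lambda]}\frac{(\lambda+z)(a^2\lambda+z)}{\lambda},\qquad \Psi(z)=\int_0^z\frac{du}{\psi(u)}.$$
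The minimizer is $\varepsilon$ for $z\le a\varepsilon$ and $\bar\lambda$ for $z\ge a\bar\lambda$. In between it is $z/a$, and $\psi(z)=(1+a)^2z$.

For $k\ge1$, the function $\gamma/\psi$ has antiderivative $\ln\frac{a^2\lambda+z}{\lambda+z}$ on each outer range, where $\lambda$ is the minimizer. Each outer range thus contributes $\ln(1/a)$, and
$$\gamma\Psi(\infty)=2\ln(1/a)+\eta\ln(\bar\lambda/\varepsilon).$$
For $k=0$, the three ranges give $\Psi(\infty)=\frac12+\frac14\ln(\bar\lambda/\varepsilon)+\frac12$.

Set $F=(1-e^{-\gamma\Psi})/(\gamma K)$ if $k\ge1$, and $F=\Psi/K$ if $k=0$. In both cases $F$ increases from 0 to 1 and satisfies
$$\psi F'+\gamma F=1/K.\tag{6}$$
Draw a rate $x>0$ from $F$, independently of everything else. Let $t_m\ge0$ be the unique solution of
$$R_m(t_m)=x\,t_m,$$
and put $\tau_m=b\vee t_m$. The $t_m$ are nonincreasing. They lie in $(0,s_m)$ if $s_m>b$ and equal zero otherwise. So the thresholds are admissible.

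*Telescoping.* The sums $P$ and $Q$ are unchanged when $(D_m,M_m,\tau_m)$ is replaced by $(X_m,Y_m,t_m)$. The $n$-th partial sum of $P+\gamma Q$ is therefore
$$\sum_{m\le n}\Delta_m-\gamma Y_n\mathbf 1\{Y_n\le t_{n+1}\},$$
where
$$\Delta_m=X_m\mathbf 1\{Y_{m-1}\le t_m<X_m\}+\gamma Y_m\mathbf 1\{Y_m\le t_m\}-\gamma Y_{m-1}\mathbf 1\{Y_{m-1}\le t_m\}.$$
The remainder is bounded, and it is nonzero only if $M_n\le\tau_{n+1}<s_{n+1}$. This event has probability at most $\delta^n$, since on $\{\tau_{n+1}<s_{n+1}\}$ we have $\kappa_j(\tau_{n+1})\ge1$ for $j=1,\dots,n$. Moreover, $\mathbb EY_n\to\mathbb E[M;M>b]$. It thus suffices to prove
$$\mathbb E[\Delta_m\mid\mathcal G_{m-1}]\ge\frac1K\,\mathbb E[Y_m-Y_{m-1}\mid\mathcal G_{m-1}].\tag{7}$$

*One step.* Both sides of (7) vanish if $s_m\le b$. Otherwise condition on $\mathcal G_{m-1}$, drop the subscript on $R$ and $\Lambda$, and write $y=Y_{m-1}$ and $z=R(v)/v$. Then $t_m$ is independent of $X_m$ and has survival function $r(v)=F(z)$. This function is continuous at zero and locally Lipschitz on $(0,\infty)$. So $t_m$ has density
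$$-r'(v)=F'(z)(\Lambda+z)/v.$$
The mean of $X_m\mathbf 1\{X_m>v\}$ is $R+v\Lambda$. The mean of $Y_mr(Y_m)-yr(y)$ is $\int_y^\infty\Lambda\,(r+vr')\,dv$. Hence the left side of (7) equals
$$\int_y^\infty\Big[-r'\,(R+a^2v\Lambda)+\gamma\Lambda r\Big]dv=\int_y^\infty\Big[F'(z)(\Lambda+z)(a^2\Lambda+z)+\gamma\Lambda F(z)\Big]dv.$$
For $v<s_m$ we have $\Lambda\in[\varepsilon,\bar\lambda]$, so by (6) the integrand is at least $\Lambda(\psi F'+\gamma F)=\Lambda/K$. For $v\ge s_m$, both the integrand and $\Lambda$ vanish. Since $\int_y^\infty\Lambda$ is the mean of $Y_m-y$, (7) follows. □

### Step 4: Parts (i) and (ii)

Let $\Phi(\lambda)=1-\lambda+(a^2+\gamma\lambda)K(\lambda)$. Then
$$\Phi(\lambda)=\begin{cases}2-\lambda+\frac14\ln(\lambda/\varepsilon)&\text{if }k=0,\\[2pt] \big[1-a^2(a^2+\gamma\lambda)(\varepsilon/\lambda)^\eta\big]/\gamma&\text{if }k\ge1.\end{cases}$$
In both cases $\Phi'$ has the sign of $\frac a{2(1+a)}-\lambda$. Hence
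$$C_k(\delta)=\max_{[\varepsilon,1]}\Phi\ge\Phi(\varepsilon)=1+\delta^{k+1}.$$
The formulas also show that $\gamma K\le1$ and $\gamma\Phi\le1$.

Let $C=C_k(\delta)$ for part (i) and $C=1+\delta^{k+1}$ for part (ii). If $s_1\le0$, then $M=0$, and (3) and (5) with $b=0$ give $V\le V_k$. Otherwise $0<\mathbb EM$ and $M\le s_1$, so by continuity some $b\in(0,s_1)$ satisfies
$$Cb=\mathbb E\max\{b,M\}.$$
Put $p=\Pr(M>b)$. I claim that, for suitable thresholds,
$$\mathbb E[P+\gamma Q]\ge b(a^2+\gamma p)=b-\gamma b(1-p).\tag{8}$$

For part (i), note that $\mathbb E[M;M>b]=b(C-1+p)$. From $C\ge\Phi(\bar\lambda)$, $p\ge\bar\lambda$ and $\gamma K(\bar\lambda)\le1$,
$$C-1+p\ge(a^2+\gamma\bar\lambda)K(\bar\lambda)+p-\bar\lambda\ge(a^2+\gamma p)K(\bar\lambda).$$
Lemma 3 gives (8).

For part (ii), take $\tau_m\equiv b$, so that $Q=0$. The $s_m$ are deterministic and the $D_m$ independent. If $s_m>b$, then $\Pr(D_m\le b)\le\delta$, and so $\Pr(M_{m-1}\le b)\ge(1-p)/\delta$. If $s_m\le b$, then $(D_m-b)^+=0$. Therefore
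$$\mathbb EP=bp+\sum_m\Pr(M_{m-1}\le b)\,\mathbb E(D_m-b)^+\ge bp+\frac{1-p}\delta\,\mathbb E(M-b)^+.$$
Since $\mathbb E(M-b)^+=(C-1)b=\delta^{k+1}b$, this is (8).

It remains to compare (3) with (5), conditionally on $D_0=d$. If $d>b$, the contribution to (5) is $d$, and
$$\mathbb E\max\{d,M\}\le d-b+Cb\le Cd.$$
If $d\le b$, put $G=\mathbb E(b-\max\{d,M\})^+$. By (8), the contribution to (5) is at least $b-\gamma G$. Since $\gamma C\le1$,
$$\mathbb E\max\{d,M\}=Cb-G\le C(b-\gamma G).$$
Averaging over $d$ gives $V\le CV_k$.

### Step 5: Part (iii)

A *$v$-pack* consists of $B$ coupons, each paying $v$ at its first exploration and zero afterward.

The technologies below move randomly between finitely many phases. To make the phase a function of the search history, let every search also bring one worthless *marker*. Its category has a fixed distribution, independent of the rest of the outcome, and determines the random transitions. Finitely many marker categories suffice. Since their law never changes, markers do not affect the comparisons in Definition 1.

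*Parameters.* There are two cases. In the *short* case, let $n=0$ and $\lambda_0=\mu_0=\varepsilon$. In the *long* case, which is used only when $\lambda^*>\varepsilon$, take $n\ge1$ and define $h$ by $(1+h)^n=\lambda^*/\varepsilon$. With $\beta=1/(1+a)$, set
$$\lambda_j=\varepsilon(1+h)^{n-j},\qquad \mu_j=\varepsilon(1+\beta h)^{n-j}\qquad(0\le j\le n).$$
In both cases, put
$$v_0=\frac{\mu_0}{a^2+\gamma\lambda_0},\qquad e_0=1-\lambda_0,$$
and, for $1\le j\le n$,
$$v_j=\frac{\beta\mu_j}{\lambda_j},\qquad e_j=\frac{\lambda_j}a,\qquad \pi_j=\frac{h\lambda_j}\delta.$$
Then $v_0<\dots<v_n\le1$. In the long case, the first inequality holds because $\lambda_0\le a/(1+a)$ implies $v_0\le\beta\mu_0/\lambda_0<v_1$. Also $\lambda_j+e_j\le1$ for all $j$. Since $\delta\pi_j=\lambda_{j-1}-\lambda_j$ and $\delta\pi_jv_j=\mu_{j-1}-\mu_j$, we have, for $0\le j\le n$,
$$\varepsilon+\delta\sum_{i>j}\pi_i=\lambda_j,\qquad \varepsilon+\delta\sum_{i>j}\pi_iv_i=\mu_j=(\lambda_j+a^2e_j)v_j.\tag{9}$$

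*The problem.* Search is free. The DM starts in phase 0 with a $v_0$-pack. A search in phase $j$ has one of the following results.

* With probability $\pi_i$, for each $i>j$, it brings a $v_i$-pack and the phase becomes $i$.
* With probability $e_j/\delta$, it brings no pack and the technology is exhausted.
* With probability $(1-\lambda_j-e_j)/\delta$, it brings no pack and the phase stays $j$.

These probabilities sum to one by (9). Independently, with small probability $\alpha$, the search also brings a *prize*, which pays $\varepsilon/(\delta\alpha)\ge1$ at every exploration. After exhaustion, searches bring only markers.

Along any history, probability only moves from packs and prizes to their absence. So the technology is deteriorating. In the short case the first search exhausts it with certainty, so outcomes are independent.

*Upper bound on $V_k$.* Let $u_j$ be the supremum of $k$-limited continuation values over histories in phase $j$ at which no prize has been found. At such histories all coupons pay at most $v_j$. If a search exhausts the technology without finding a prize, at most $k$ coupons remain, and they are worth at most $\gamma v_j$. The chance of a prize adds at most $\varepsilon$ to the value of a search. Hence
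$$u_j\le\max\Big\{\varepsilon v_j+\delta u_j,\ \ \varepsilon+\delta\sum_{i>j}\pi_iu_i+\gamma e_jv_j+(1-\lambda_j-e_j)u_j\Big\}.$$
By (9), $\mu_j+\gamma e_jv_j=(\lambda_j+e_j)v_j$. Backward induction on $j$ now gives $u_j\le v_j$. Thus $V_k\le v_0$.

*Lower bound on $V$.* Let the unrestricted DM search until she finds a prize or exhausts the technology. She then uses the prize forever or, failing that, her latest pack. Her payoff $w_j$ from phase $j$ satisfies
$$w_j=\varepsilon+(1-\alpha)\Big[\delta\sum_{i>j}\pi_iw_i+e_j(1-\delta^B)v_j+(1-\lambda_j-e_j)w_j\Big].$$
Let $\alpha\to0$ and $B\to\infty$. The solutions of this triangular system converge, and their limits satisfy
$$(\lambda_j+e_j)w_j=N_j+e_jv_j,\qquad N_j:=\varepsilon+\delta\sum_{i>j}\pi_iw_i.$$
Put $y_j=N_j/\mu_j$, so that $y_n=1$. The equation for $j=0$ gives
$$w_0/v_0=1-\lambda_0+(a^2+\gamma\lambda_0)\,y_0.\tag{10}$$
In the short case this equals $1+\delta^{k+1}$. This proves that (ii) is sharp, and that (i) is sharp when $\lambda^*=\varepsilon$.

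In the long case, the equation for $j\ge1$ reads $\lambda_jw_j=a\beta N_j+\beta^2\mu_j$. Combine it with $N_{j-1}=N_j+h\lambda_jw_j$ and $\mu_{j-1}=(1+\beta h)\mu_j$ to obtain
$$y_{j-1}=y_j+\tilde h\,(\beta^2-\eta y_j),\qquad \tilde h=\frac h{1+\beta h}.$$
For $k=0$, this gives $y_0=1+n\tilde h/4$. For $k\ge1$ we have $\beta^2/\eta=1/\gamma$, so $y_0=[1-a^2(1-\eta\tilde h)^n]/\gamma$. As $n\to\infty$, $n\tilde h\to\ln(\lambda^*/\varepsilon)$, and hence $y_0\to K(\lambda^*)$. The ratio (10) therefore tends to $C_k(\delta)$. ■

**Proof of Theorem 2.**

*Part (i).* Assume $k\ge1$, since the case $k=0$ is trivial. I use FP's Theorem 1. It assigns search an index that depends only on the search history, and shows that always choosing a highest index is optimal. Its part (iii) implies that the optimal continuation value is at most the highest current index, counting the outside option's index of zero.

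Break ties among alternatives in a fixed order. The index policy obeys (R1): if $I_i>\ell_i$ after $i$ is explored, then $\ell_i$ was a highest index earlier in the current run of explorations of $i$, and no other index has moved since. Thus idle alternatives have $I_i=\ell_i$, and every exploration has $\ell_i\ge0$.

Imitate the index policy, retaining the $k$ highest-ranked alternatives before each search. Let $T\le\infty$ be the first date at which the index policy selects a discarded alternative, and let $v\ge0$ be that alternative's index. From date $T$ on, take the outside option. The payoff $U$ of this policy satisfies
$$V\le U+\mathbb E[\delta^Tv;T<\infty].$$
The $k$ alternatives retained when that alternative was discarded all outranked it. Each has therefore been explored before $T$ with $\ell_i\ge v$. The imitating policy obeys (R1) and search is free, so the Fact gives
$$U\ge\mathbb E\big[\varepsilon v(\delta^{T-1}+\dots+\delta^{T-k});T<\infty\big]=\gamma\delta^{-k}\,\mathbb E[\delta^Tv;T<\infty].$$
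Hence $V\le U/\gamma\le V_k/\gamma$.

*Part (ii).* Use packs and markers as in Step 5. Fix $n$ and $B$. For small $p>0$, put $v_0=0$, $v_1=1$ and
$$v_{j+1}=\frac{\varepsilon v_j}{(\delta p)^2}.$$
At each level $j=1,\dots,n$, the technology is *waiting*, *testing* or *stalled*. In all three phases, a search is free and brings at most one pack, which is a $v_i$-pack with probability $p$ for each $i=1,\dots,j$. The transitions are as follows.

* Waiting at level $j$ turns into testing at level $j$ when a $v_j$-pack arrives.
* Testing at level $j<n$ lasts for one search. Independently of the pack that search brings, it turns into waiting at level $j+1$ with probability $p$, and into stalled at level $j$ otherwise.
* Stalled phases, and testing at level $n$, last forever.

The problem starts in the waiting phase of level 1, with an empty CS. The level never falls, so the technology is improving.

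Let $u_j'$ and $u_j$ be the suprema of $k$-limited continuation values in the waiting and testing phases of level $j$. While waiting, all coupons pay at most $v_{j-1}$. So $u_j'\le\max\{\varepsilon v_{j-1},\delta pu_j\}+\delta u_j'$, and therefore
$$u_j'\le v_{j-1}+\delta pu_j/\varepsilon.$$
Clearly $u_n\le v_n$. Now consider a search in the testing phase of level $j<n$ that leads to stalling. From the date of that search, the retained coupons are worth at most $\delta\gamma v_j$. A new pack arrives within $t$ periods with probability at most $npt$, so new packs add at most $npv_j/\varepsilon$. Hence
$$u_j\le\max\{v_j,\ \delta pu_{j+1}'+\delta\gamma v_j+npv_j/\varepsilon\}.$$
With $n$ and $\delta$ fixed, these bounds give $u_j/v_j\le\max\{1,\ u_{j+1}/v_{j+1}+\delta\gamma+O(p)\}$. Consequently,
$$V_k\le\frac{\delta p}{\varepsilon}\big[1+(n-1)\delta\gamma+O(p)\big].$$

Let the unrestricted DM search until the technology stalls or a $v_n$-pack arrives, and then use her best pack. Her payoffs $w_j'$ and $w_j$ from the waiting and testing phases satisfy $w_n=(1-\delta^B)v_n$ and
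$$w_j'=\frac{\delta p\,w_j}{\varepsilon+\delta p},\qquad w_j=\delta p\,w_{j+1}'+\delta(1-p)(1-\delta^B)v_j\quad(j<n).$$
Therefore
$$V\ge\frac{\delta p}\varepsilon\big[(1-\delta^B)(1+(n-1)\delta)-O(p)\big].$$
Let $p\to0$, and then $B,n\to\infty$. The resulting upper bound on $V_k/V$ tends to $\gamma=1-\delta^k$.

*Part (iii).* Take a problem from part (ii) whose values satisfy $\hat V_k<\hat V$. Precede its first search with one that brings only a marker and costs $c=\delta\hat V_k/\varepsilon$. The technology is still improving. Since the initial CS is empty, the new values are
$$V_k=\max\{0,\,-\varepsilon c+\delta\hat V_k\}=0\qquad\text{and}\qquad V=\delta(\hat V-\hat V_k)>0.\qquad■$$
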